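# On-line Interpolation of Curves with Hidden Inputs: The Worst Case of Euclidean Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear interpolation of a closed curve of length at most 1 in Euclidean space, when the learner sees points of the curve but not their parameter values. The learner inserts each point into its polygon where this adds the least length. This is also the insertion heuristic for the traveling salesman problem, with the points in arbitrary order. We prove that the worst-case length after $m$ points is $(2+o(1))\ln m/\ln\ln m$, uniformly over all dimensions $n\ge2$. For Euclidean space, this closes the gap between the $O(\log m)$ upper bound of 1977 and the $\Omega(\log m/\log\log m)$ lower bounds of 1994. We also show that this learner's worst-case total error, measured by the distance from each point to the preceding polygon, is $\Theta(\log m/\log\log m)$.

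## 1 Introduction

Kimber and Long [7] studied the on-line learning of a smooth function $f$ on $[0,1]$. In trial $t$ their learner receives $x_t$, makes a prediction, and is told $f(x_t)$. Their analysis of linear interpolation rests on two facts. Each error increases the action of the hypothesis, which is the integral of its squared derivative. And the action of the hypothesis never exceeds that of the target. The second fact holds because the inputs tell the learner where each new value belongs. We determine what happens when the inputs are hidden.

Let $f:[0,1]\to\mathbf R^n$ be a closed curve of Euclidean length at most 1. In trial $t$ the learner sees only $y_t=f(x_t)$. Since the parametrization is now immaterial, length takes the place of action. The learner's hypothesis is a closed polygon $T_t$ with vertices $y_1,\dots,y_t$, and $T_1$ has a single edge of length zero. The *cost* of inserting $y$ into an edge $(v,v')$ is

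$$c(y;v,v')=|y-v|+|y-v'|-|v-v'|.$$

The algorithm INSERT finds an edge $(v,v')$ of $T_{t-1}$ of least cost for $y_t$, breaking ties arbitrarily, and replaces it by $(v,y_t)$ and $(y_t,v')$. For $t\ge2$, let $c_t$ be the cost paid, and let

$$e_t=\operatorname{dist}(y_t,T_{t-1}),\qquad d_t=\min_{i<t}|y_t-y_i|.$$

Thus $e_t$ is the error of the hypothesis, and $d_t$ is the corresponding error of the nearest neighbor rule. We have $c_t\le2e_t\le2d_t$. Define

$$\mathrm{len}_n(m)=\sup\sum_{t=2}^m c_t,\qquad \mathrm{err}_n(m)=\sup\sum_{t=2}^m e_t,$$

where the suprema range over curves, inputs and ways of breaking ties. The first sum is the length of $T_m$. By scaling, $\mathrm{len}_n(m)$ is the worst ratio of an insertion tour to an optimal traveling salesman tour on $m$ points of $\mathbf R^n$.

Our main negative result is that $\mathrm{len}_2(m)\ge(2-o(1))\ln m/\ln\ln m$. Our main positive result is a matching upper bound that does not depend on the dimension. Together they give, for all $n\ge2$,

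$$\mathrm{len}_n(m)=\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m},\qquad\text{where }\gamma_m=\frac{\ln\ln\ln m}{\ln\ln m}.$$

All implied constants in this paper are absolute.

We also show that, for $n\ge2$, $\mathrm{err}_n(m)$ lies between $1-o(1)$ and $2+o(1)$ times $\ln m/\ln\ln m$. We do not determine this constant. The worst-case value of $\sum d_t$ is $\Theta(\log m)$, by Lemma 9 and repeated bisection of a segment. So interpolation keeps an advantage over the nearest neighbor rule when the inputs are hidden, and the advantage has order exactly $\log\log m$. The lower bounds concern INSERT, not arbitrary learners. Section 5 extends the upper bounds to some other insertion rules.

Rosenkrantz, Stearns and Lewis [10] proved that insertion in any order has ratio at most $\lceil\log_2m\rceil+1$ in every metric space. Their proof bounds $c_t$ by $2d_t$. Azar [1] and Bafna, Kalyanasundaram and Pruhs [4] proved lower bounds of $\Omega(\log m/\log\log m)$ in the plane. We know of no earlier $o(\log m)$ upper bound valid for every order, even in the plane; see [2] for a recent account. Our negative result uses the stacking of ever finer rows of points from [1, 4], but bends the rows to obtain the sharp constant.

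When the inputs are visible and $f$ is real-valued with $\|f'\|_2\le1$, the optimal total absolute error is $\Theta(\sqrt{\log m})$ [7, 8]. Three ideas from [7] reappear here: the quadratic cost of a small deviation, the summation of nearest neighbor distances, and an adversary that spreads many small changes of slope over many scales.

We also use the principle that a short curve is nearly straight at most places and scales. This is due to Jones [6], with extensions by Okikiolu [9], Schul [11], and Badger and McCurdy [3]. Two-sided notions of flatness were developed by David and Semmes [5]. We need only a weak two-sided form, and we prove it in Section 3. The main new step in the upper bound is Lemma 13. It shows that an edge laid along a straight part of the curve usually keeps nearby insertions cheap over many scales, even after the edge itself has been replaced.

## 2 A negative result

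We begin with some facts about a single insertion. They play the role of Lemma 10 of [7].

**Lemma 1** *Let $y\notin\{v,v'\}$. Put $c=c(y;v,v')$, $e=\operatorname{dist}(y,[v,v'])$ and $s=\min\{|y-v|,|y-v'|\}$. Let $\pi-\chi$ be the angle $vyv'$. Then*

$$e\le s\chi,\qquad c\le s\chi^2/2,\qquad e^2/(4s)\le c\le 2e.\tag{1}$$

*If $v\ne v'$ and the unit vector $w$ is within angle $\alpha$ of $v-v'$, then for every $y$,*

$$c(y;v,v')\ge(1-\alpha)|y-v|+\langle y-v,w\rangle.\tag{2}$$

**Proof:** Let $S=\max\{|y-v|,|y-v'|\}$. By the law of cosines,

$$c=\frac{2sS(1-\cos\chi)}{s+S+|v-v'|}.$$

The denominator lies in $[2S,4S]$, so $s(1-\cos\chi)/2\le c\le s(1-\cos\chi)$. We always have $e\le s$, and $e\le s\sin\chi$ when $\chi\le\pi/2$. Hence $e^2\le2s^2(1-\cos\chi)$. These facts and the triangle inequality give (1).

For (2), let $w_0=(v-v')/|v-v'|$. Then $|y-v'|\ge|v-v'|+\langle y-v,w_0\rangle$ and $|w-w_0|\le\alpha$. ∎

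One consequence in the plane will be used repeatedly. Suppose $(v,v')$ has absolute slope at most $1/10$, and the abscissa of $p$ lies a distance $\rho\ge0$ beyond that of $v$, on the side away from $v'$. Then

$$c(p;v,v')\ge0.9|p-v|+\rho\ge1.9\rho.\tag{3}$$

The adversary will present many nearly identical tracks, and INSERT will pay twice the length of each. Let $K$ be a sufficiently large integer, let $M$ be the least power of two with $M\ge K$, and put

$$\mu=\ln K,\quad\theta=\mu^{-2},\quad\eta=\mu^{-3},\quad P=\mu^9,\quad B=2\lceil K\mu^{11}\rceil,\quad h_k=M^{-20}B^{-k}.$$

Let $G_k=h_k\mathbf Z\cap[0,1]$. The intervals between consecutive points of $G_k$ are its *cells*.

Let $g$ be the concave piecewise linear function with $g(0)=0$ whose slope starts at $-\theta$ and drops by $\theta$ at each of $1/M,2/M,4/M,\dots,1/2$. Its slope is $O(1/\mu)$.

For $1\le k\le K$, put $\beta_k=10h_k\sqrt{P+B/2}$, and note that $\beta_k=O(h_{k-1}/\sqrt B)$. Let $b_k$ be linear on the cells of $G_k$, with the following values at $x\in G_k$:

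$$b_k(x)=\begin{cases}\beta_k&\text{if }x\le 1/M+h_{k-1}/2,\\ 10h_k\sqrt{P+\operatorname{dist}(x,G_{k-1})/h_k}&\text{otherwise.}\end{cases}$$

Its maximum is $\beta_k$.

Let $f_0=0$. Given $f_{k-1}$, put $u=f_{k-1}+b_k$, and on $[1/M,1]$ let

$$\bar u(x)=\max_{z\in[1/M,1]}\bigl(u(z)-\eta|x-z|\bigr).$$

This is the least $\eta$-Lipschitz function above $u$ on that interval. Let $f_k$ linearly interpolate $\bar u$ on $G_k\cap[1/M,1]$, and extend it as a constant to $[0,1/M]$.

By induction, $f_k$ is $\eta$-Lipschitz and

$$b_k\le f_k-f_{k-1}\le\beta_k.\tag{4}$$

In particular, $0\le f_k\le h_0$. Put $F_k=g+f_k$. Its slope is $O(1/\mu)$.

The next lemma says that each graph passes very close to the vertices of the previous one.

**Lemma 2**

$$\sum_{k=1}^K\ \sum_{x\in G_{k-1}}\bigl(F_k(x)-F_{k-1}(x)\bigr)=O(\mu^{-6}).$$

**Proof:** Let $\xi=2\mu/\eta$ and $\Phi[f]=\int_{1/M}^1\cosh(\xi f')$. We first show that $\Phi[f_k]\le5$ for all $k\le K$.

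The nonzero slopes of $b_k$ have absolute value $10(\sqrt{P+i+1}-\sqrt{P+i})\le5/\sqrt{P+i}$, for $0\le i<B/2$. Hence $\xi|b_k'|\le1$, and the mean square of $b_k'$ on a cell of $G_{k-1}$ is $O(\mu/B)$. Its mean is zero on every such cell except the one starting at $1/M$.

On a cell of $G_{k-1}$ the slope of $f_{k-1}$ is constant. Since $e^z\le1+z+z^2$ for $|z|\le1$, adding $b_k$ multiplies the contribution of a mean-zero cell by at most $1+O(\xi^2\mu/B)\le1+1/K$. The exceptional cell contributes at most $h_0\cosh(\xi\eta+1)\le1/K$. So

$$\Phi[u]\le(1+1/K)\Phi[f_{k-1}]+1/K.$$

The set where $\bar u>u$ splits into intervals on each of which $\bar u$ starts equal to $u$ at one end and descends at rate $\eta$ toward the other. On such an interval the mean slope of $u$ has absolute value at least $\eta$. Jensen's inequality gives $\Phi[\bar u]\le\Phi[u]$, and it also gives $\Phi[f_k]\le\Phi[\bar u]$. Since $\Phi[f_0]\le1$, we get $\Phi[f_k]\le2e-1\le5$.

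It follows that the cells of $G_{k-1}$ on which $|f'_{k-1}|>\eta/2$ have total length at most $5/\cosh\mu\le10/K$. Suppose $x\in G_{k-1}$ exceeds $1/M$ and touches no such cell. On the cells touching $x$, the function $u$ is $\eta$-Lipschitz. For $z$ outside those cells,

$$u(z)-u(x)\le\eta|z-x|-\eta h_{k-1}/2+\beta_k\le\eta|z-x|.$$

Therefore $\bar u(x)=u(x)$, and the term for $x$ equals $10\sqrt P\,h_k$.

The other points form an $O(1/K)$ fraction of $G_{k-1}$, and their terms are at most $\beta_k$. The inner sum is thus $O(\sqrt P/B+1/(K\sqrt B))$. Summing over $k$ completes the proof. ∎

Let $a_0=0$ and $a_k=(M+k)/(4M^2)$ for $1\le k\le K$. These numbers lie in $G_0$ and are at most $1/(2M)$. *Upper track $k$* consists of the points $(x,F_k(x))$ with $x\in G_k\cap[a_k,1-a_k]$, in order from left to right. A *step* is a segment joining consecutive points of a track.

For $k\ge1$, let $q_k=(a_k,F_{k-1}(a_k))$, and let $q_k^-$ be its predecessor on track $k-1$. *Link $k$* joins $q_k^-$ to the first point of track $k$. *Chord $k$* joins $q_k$ to the last point of track $k$.

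Let $D$ be the segment from $(0,0)$ to $(1,g(1))$. Everything just defined lies on or above $D$. The *lower* tracks, steps, links and chords are the images of the upper ones under the half-turn about the midpoint of $D$.

**Lemma 3** *Let $p$ belong to upper track $k\ge1$. The cost of inserting $p$ into a step of upper track $j<k$ is at least $3h_{j+1}$. The cost is at least $3h_0$ for each upper link or chord of index $j<k$, and for each lower step, link or chord.*

**Proof:** Let $x$ be the abscissa of $p$, and consider a step of upper track $j$. Put $h=h_{j+1}$, $\rho=\operatorname{dist}(x,G_j)$ and $y=F_k(x)-F_j(x)$. By (4),

$$y\ge10h\sqrt{P-1+\rho/h},$$

so $y\ge100h$ and $y^2\ge100h\rho$. The distance from $p$ to the graph of $F_j$ is at least $0.9y$. If $x$ is outside the step's cell, (3) gives the claim. Otherwise, some endpoint of the step is within $y+2\rho\le3y^2/(100h)$ of $p$. By (1), the cost is at least $0.81y^2/(4(y+2\rho))\ge3h$.

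For $0\le j<k$, the difference between $g$ and its secant over $[a_j,1-a_j]$ is concave, vanishes at both ends, and is at least $\theta/8$ at $1/2$. Since $x$ is at least $1/(4M^2)$ from both ends, the difference at $x$ is at least $\theta/(16M^2)$.

For $j\ge1$, chord $j$ is within $h_0$ of this secant. For $j=0$, the secant is $D$. Link $j$ has no point to the right of $a_j$. So $p$ is at distance at least $M^{-3}$ from each of the remaining segments, and (1) bounds the cost below by $M^{-6}/8\ge3h_0$. ∎

The graph of $g$ and its image bound a convex polygon. The adversary first presents the corners of this polygon. For points in strictly convex position, the convex order is the unique shortest tour, so INSERT builds this polygon. The adversary then presents the other points of the two tracks of index 0. Each has cost zero only in the edge containing it. The hypothesis now consists of the steps of these two tracks.

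Finally, for $k=1,\dots,K$, the adversary presents upper track $k$ and then lower track $k$.

**Lemma 4** *While upper track $k$ is presented, the step $(q_k^-,q_k)$ is replaced by link $k$, all the steps of track $k$, and chord $k$. No other edge changes. The same holds for the lower tracks.*

**Proof:** By symmetry, we need only treat upper track $k$. Assume the claim for the tracks presented earlier. Call the edges present at this point *old*. Lemma 3 applies to all of them. Let the points of the track be $p_0,p_1,\dots$, and write $h=h_k$ and $q=q_k$.

The point $p_0$ is directly above $q$, at height $\beta_k$. The point $q_k^-$ is higher than $q$ by $\theta h_{k-1}>\beta_k$. So inserting $p_0$ into $(q_k^-,q)$ costs less than $\beta_k$. The next step of track $k-1$ descends from $q$, and costs more than $\beta_k$. Every other edge costs at least $1.9h_{k-1}>\beta_k$, by (3) and Lemma 3. Hence $p_0$ creates the link and the edge $(p_0,q)$.

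We show inductively that $p_i$ is inserted into $(p_{i-1},q)$. That costs at most $2|p_i-p_{i-1}|\le2.1h$. Old edges cost at least $3h$. New edges not incident with $p_{i-1}$ cost at least $3.8h$, by (3). Only the other edge at $p_{i-1}$ remains.

For $i=1$ this edge is the link, which costs at least $1.9h$. The vertical edge $(p_0,q)$ costs $(1+o(1))h$, since $\beta_k/h\to\infty$ and the slope of the track is $o(1)$ as $K\to\infty$.

Now let $i\ge2$ and $h'=|p_i-p_{i-1}|$. Inserting $p_i$ into an edge $(z,p_{i-1})$ of length $\ell$ costs

$$h'+\sqrt{\ell^2+h'^2+2\ell h'\cos\omega}-\ell,$$

where $\omega$ is the angle between $p_{i-1}-z$ and $p_i-p_{i-1}$. This is nonincreasing in $\ell$ and strictly decreasing in $\omega$. The edge to $q$ has length at least $0.9\beta_k$, so it is longer than the edge to $p_{i-2}$.

Let $A,A_1,A_2$ be the angles of inclination of $p_{i-1}-q$, $p_{i-1}-p_{i-2}$ and $p_i-p_{i-1}$. We need $|A-A_2|>|A_1-A_2|$, and for this it suffices that

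$$A-A_1>\max\{0,\,2(A_2-A_1)\}.\tag{5}$$

Let $x$ be the abscissa of $p_{i-1}$. If $x\le1/M$, the track is straight up to $p_{i-1}$ and $q$ lies below it. Then $A>A_1\ge A_2$, which gives (5).

If $x>1/M$, let $x'$ be the last corner of $g$ strictly before $x$, and let $\sigma$ be the slope of $g$ on $(x',x)$. The interval $[a_k,x']$ is at least a quarter of $[a_k,x]$, and on it $g'\ge\sigma+\theta$. So $p_{i-1}-q$ has slope at least $\sigma+\theta/4-\eta$. The slope corresponding to $A_1$ is within $\eta$ of $\sigma$, and that corresponding to $A_2$ is at most $\sigma+\eta$. Thus $A-A_1\ge\theta/5$ and $A_2-A_1\le2\eta$, which again gives (5). ∎

We can now prove the lower bound.

**Theorem 5** *For every sufficiently large $m$, there is a sequence of $m$ distinct points on a closed plane curve of length at most 1 for which, however ties are broken, INSERT produces a polygon of length at least*

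$$\bigl(2-O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}.$$

**Proof:** By Lemma 4, the final polygon contains all $2K$ chords and all but at most one step of each track. Its length is at least $4K(1-2/M)$.

A short closed curve through the points follows the graph of $F_K$ and its image, making vertical excursions to the points of the earlier tracks. The vertical segments at $x=0$ and $x=1$ join the two halves. Since the grids are nested, the vertical segments of each half have total length at most the sum in Lemma 2. The curve therefore has length $2+O(\mu^{-2})$. The ratio of the two lengths is at least $2K(1-O(\mu^{-2}))$.

There are at most $8M^{20}B^K$ points. Choose the largest $K$ for which this is at most $m$. Since $\ln B=\ln K+O(\ln\ln K)$, we have $K\ge(1-O(\gamma_m))\ln m/\ln\ln m$. Present further points of the short curve until there are $m$ in all. This cannot shorten the polygon. Rescaling completes the proof. ∎

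## 3 Flatness of short curves

The parameters of the preceding construction will not be used again. From now on, $\Gamma\subset\mathbf R^n$ is a connected union of finitely many segments, of total length at most 1. We write $B(p,r)$ for the closed ball of radius $r$ about $p$. A set is *$r$-separated* if its points are at mutual distance at least $r$.

Say that $p\in\Gamma$ is *$(r,\epsilon)$-flat* if there is a line $\ell$ through $p$ such that every point of $\Gamma\cap B(p,r)$ is within $\epsilon r$ of $\ell$, and every point of $\ell\cap B(p,r)$ is within $\epsilon r$ of $\Gamma$.

By a *tree* we mean a finite abstract tree whose vertices are placed in $\mathbf R^n$ and whose edges are segments. Accidental intersections of edges are ignored. Let $V(r)$ be the infimum of the lengths of trees within Hausdorff distance $r$ of $\Gamma$. Then $V$ is nonincreasing and $0\le V\le1$.

**Lemma 6** *Let $0<\epsilon\le1/2$ and $\kappa=\epsilon/200$. If $Q\subset\Gamma$ is an $(r/8)$-separated set of points that are not $(r,\epsilon)$-flat, then*

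$$r|Q|=O\bigl(r+\epsilon^{-2}(V(\kappa r)-V(20r))\bigr).$$

**Proof:** Take a tree $G$ within Hausdorff distance $\kappa r$ of $\Gamma$, and let $\Delta$ be its length minus $V(20r)$. We shorten $G$ in three ways. Each resulting tree is within $20r$ of $\Gamma$, so each saving is at most $\Delta$.

First, root $G$ anywhere. Let $G'$ consist of the root and all points having a descendant at distance at least $\kappa r$ along the tree. Every point of $G$ is within $\kappa r$ of $G'$. If $G'$ has $q$ leaves other than the root, we have saved at least $q\kappa r$, so $q\le\Delta/(\kappa r)$. Cutting $G'$ at its root and branch points gives at most $2q$ paths.

For $p\in Q$, choose $p'\in G'$ with $|p-p'|\le2\kappa r$. These points are $(r/10)$-separated. Call $p$ *interior* if $p'$ lies on one of the paths, more than $8r$ along it from both ends. All but $O(q+1)$ points are interior. For interior $p$, let $I_p$ be the subpath of length $16r$ centered at $p'$. Each $I_p$ meets $O(1)$ others in the tree. Hence any family of these subpaths has a disjoint subfamily containing a constant fraction of its members.

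Second, call an interior $p$ *bent* if the ends of $I_p$ are less than $16r-\kappa^2r$ apart. Replace a disjoint family of such subpaths by straight segments. This shows that $O(\Delta/(\kappa^2r))$ points are bent.

Third, call an interior $p$ *crowded* if some $z_p\in G'\setminus I_p$ has $|z_p-p'|\le2r$. Take a family of crowded points with disjoint subpaths. Mark each member independently with probability $1/2$, and keep a marked $p$ if $z_p$ is not on the subpath of a marked point. Each member is kept with probability at least $1/4$, so some outcome keeps at least a quarter of them.

For each kept $p$ in turn, add the edge $(p',z_p)$. The resulting cycle contains one half of $I_p$. Delete the interior of that half. This leaves a tree, saves at least $6r$, and does not affect the subpaths or the points $z_p$ still to be used. So $O(\Delta/r)$ points are crowded.

Suppose that $p\in Q$ is interior and neither bent nor crowded. Parametrize $I_p$ by arc length as $\psi:[-8r,8r]\to\mathbf R^n$, and let $w$ be the unit vector from its first end toward its last. Then

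$$\int|\psi'-w|^2=2\bigl(16r-|\psi(8r)-\psi(-8r)|\bigr)\le2\kappa^2r.$$

By the Cauchy–Schwarz inequality, $|\psi(s)-p'-sw|\le4\kappa r$ for all $s$.

Each point of $\Gamma\cap B(p,r)$ is within $2\kappa r$ of a point of $G'$, and that point lies on $I_p$ because $p$ is not crowded. So $\Gamma\cap B(p,r)$ is within $8\kappa r$ of the line $p+\mathbf Rw$. Conversely, for $|s|\le r$, the point $p+sw$ is within $6\kappa r$ of $\psi(s)$, and hence within $7\kappa r$ of $\Gamma$. Thus $p$ is flat, a contradiction.

Therefore $|Q|=O(1+\Delta/(\kappa^2r))$. Let the length of $G$ tend to $V(\kappa r)$. ∎

**Lemma 7** *Let $0<\epsilon\le1/2$. For each $j\ge0$, let $Q_j\subset\Gamma$ be a $(2^{-j}/8)$-separated set of points that are not $(2^{-j},\epsilon)$-flat. Then*

$$\sum_{j\ge0}2^{-j}|Q_j|=O(\epsilon^{-2}\ln(1/\epsilon)).$$

**Proof:** Let $\kappa=\epsilon/200$ and $i=\lceil\log_2(20/\kappa)\rceil$. Then $V(\kappa2^{-j})\le V(20\cdot2^{-j-i})$. The differences in Lemma 6 therefore telescope to a total of at most $i$. ∎

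Flatness at consecutive scales confines $\Gamma$ to a narrow double cone.

**Lemma 8** *Let $0<\epsilon\le1/2$. Suppose $p$ is $(\rho,\epsilon)$-flat for $J$ consecutive powers of two $\rho$, running from $\rho_0$ to $\rho_1$. Let $\ell$ be any of the corresponding lines. If $x\in\Gamma$ and $\rho_0\le|x-p|\le\rho_1$, then $x-p$ makes an angle at most $5J\epsilon$ with $\ell$.*

**Proof:** Write $\ell_\rho$ for the line at scale $\rho$. A point of $\ell_\rho$ at distance $\rho$ from $p$ is within $\epsilon\rho$ of $\Gamma\cap B(p,2\rho)$, and so within $3\epsilon\rho$ of $\ell_{2\rho}$. Consecutive lines therefore make an angle at most $5\epsilon$. If $\rho/2<|x-p|\le\rho$, the angle between $x-p$ and $\ell_\rho$ is also at most $5\epsilon$. ∎

## 4 The positive results

Fix a run of INSERT on points $y_1,\dots,y_m\in\Gamma$, with $m$ sufficiently large. Let $E_t=(y_t,y_t^*)$ be the shorter of the two edges created in trial $t$, with ties broken arbitrarily, and let $s_t\ge d_t$ be its length. Put

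$$N=\ln m,\quad\lambda=\ln N,\quad\delta=\lambda^{-2},\quad k=\lambda^4,\quad\epsilon=\frac{\lambda^2}{\sqrt N},\quad\alpha=\frac{\lambda^4}{\sqrt N}.$$

Let $W$ be the power of two in $[N^4,2N^4)$. When $d_t>0$, let $r_t$ be the power of two with $r_t\le d_t<2r_t$.

We will discard trials whose errors total $O(N/\lambda^2)$. To each remaining trial we will assign a part of $\Gamma$ of length nearly $d_t$ or more, and then bound how often these parts overlap. The first lemma is the standard logarithmic estimate.

**Lemma 9** *The $j$th largest of the $d_t$ is at most $2/(j+1)$. Moreover,*

$$\sum d_t\le2N,\qquad\sum c_t\le4N,\qquad\sum s_t\le4N^2.$$

**Proof:** Suppose $j\ge1$ trials have $d_t\ge r$. Their points, together with $y_1$, are $r$-separated. Since a closed walk of length at most 2 covers $\Gamma$, we have $(j+1)r\le2$. This proves the first statement and the first two sums.

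Along the final polygon, any route from $y_t$ to an earlier point reaches one of the two neighbors that $y_t$ had in $T_t$. Such a route has length at least $s_t$. The same argument, using distance along $T_m$, gives $\sum s_t\le N\sum c_t$. ∎

Call a trial $t\ge2$ *regular* if

1. $d_t>1/m$ and $r_t\le1/W$;
2. $e_t>\delta d_t$;
3. $s_t\le N^2r_t$;
4. $y_t$ is $(\rho,\epsilon)$-flat for every power of two $\rho\in[r_t,Wr_t]$.

**Lemma 10** *The sum of $e_t$ over the trials that are not regular is $O(N/\lambda^2)$.*

**Proof:** Classify these trials by the first condition that fails, and recall that $e_t\le d_t$. By Lemma 9, condition 1 accounts for $O(\lambda)$, condition 2 for at most $2\delta N$, and condition 3 for at most $2N^{-2}\sum s_t\le8$.

Among the trials for condition 4, let $Q(r,\rho)$ be the set of points $y_t$ with $r_t=r$ for which $\rho$ is the least scale at which that condition fails. This set is $r$-separated, and $r\le\rho\le Wr\le1$.

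We claim that a ball of radius $\rho/8$ contains $O(\rho/r)$ points of $Q(r,\rho)$. If $\rho\le2r$, it contains at most one. Otherwise apply Lemma 8 at the scales $r,\dots,\rho/2$. Each point of $Q(r,\rho)$ in the ball has a line through it that makes an angle at most $\alpha$ with the direction to every other such point. Fix one of these lines. The others are within angle $2\alpha$ of it, so all differences of the points are within angle $3\alpha$ of it. The projections of the points onto it are then $(r/2)$-separated, which proves the claim.

If $Q'$ is a maximal $(\rho/8)$-separated subset of $Q(r,\rho)$, the claim gives $r|Q(r,\rho)|=O(\rho|Q'|)$. Apply Lemma 7 once for each of the $O(\lambda)$ values of $\rho/r$. The total is $O(\lambda\epsilon^{-2}\ln(1/\epsilon))=O(N/\lambda^2)$. ∎

For regular $t$, let $\ell_t$ be the line given by flatness at scale $8r_t$. Inside $B(y_t,8r_t)$, every point of $\Gamma$ is within $\alpha r_t$ of $\ell_t$, and every point of $\ell_t$ is within $\alpha r_t$ of $\Gamma$.

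The *window* of $t$ is $\{x\in\Gamma:d_t\le|x-y_t|\le Wr_t\}$. By Lemma 8, $x-y_t$ is within angle $\alpha$ of $\ell_t$ for every $x$ in the window. In particular, $\ell_t$ has a unit direction $w_t$ within angle $\alpha$ of $y_t^*-y_t$. Put $\phi_t(x)=\langle x-y_t,w_t\rangle$, and define the *shadow* of $t$ to be

$$S_t=\{z\in\Gamma\cap B(y_t,8r_t):\ \delta d_t\le\phi_t(z)\le(1-\delta)d_t\}.$$

**Lemma 11** *Let $t$ be regular. Then $S_t$ has length at least $(1-3\delta)d_t$, and each $z\in S_t$ has the following properties.*

*(a) $|z-y_t|\le d_t$, and $z-y_t$ is within angle $\alpha/\delta$ of $w_t$.*

*(b) For $x$ in the window of $t$, the vector $x-z$ is within angle $4\alpha/\delta$ of $\operatorname{sign}(\phi_t(x))\,w_t$.*

**Proof:** Let $Z=\Gamma\cap B(y_t,8r_t)$. Suppose $\phi_t(Z)$ misses two numbers $a,b\in[0,d_t]$ with $b-a>2\alpha r_t$. Some $z\in Z$ is within $\alpha r_t$ of $y_t+\frac{a+b}2w_t$, so $a<\phi_t(z)<b$.

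By flatness at scale $16r_t$, the set $\Gamma$ leaves the ball. Hence a path in $Z$ joins $z$ to the boundary of the ball, where $|\phi_t|\ge7r_t$ on $Z$. Along this path $\phi_t$ takes the value $a$ or $b$, a contradiction.

So $\phi_t(Z)$ covers $[0,d_t]$ except for a set of diameter at most $2\alpha r_t\le\delta d_t$. Since $\phi_t$ is 1-Lipschitz, the length bound follows.

Part (a) holds because $z$ is within $\alpha r_t$ of $\ell_t$. For (b), let $\rho=|x-y_t|\ge d_t$. The component of $x-z$ in the stated direction is at least $\rho\cos\alpha-(1-\delta)d_t\ge\delta\rho/2$. Its orthogonal component is at most $2\alpha\rho$. ∎

When it is created, $E_t$ runs along $S_t$. Later insertions may carry it away, and we next bound how often this can happen.

Regard all the edges ever created as distinct nodes of a binary tree, in which a split edge is the parent of the two edges that replace it. The *type* of a regular trial $u$ is the pair $(r_u,\lfloor\log_{1.1}s_u\rfloor)$. Each value of $r_u$ occurs in $O(\lambda)$ types.

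The *family* of $u$ consists of $E_u$ and the edges that can be reached from it by descending the tree without entering $E_\tau$ for another regular trial $\tau$ of the same type. Families of distinct trials of the same type are disjoint.

Say that trial $\tau$ is *charged to $u$* if it splits an edge in the family of $u$, and either that edge has length in $[r_u,2N^2r_u]$ or $c_\tau\ge r_u$. The amount charged is $\min\{c_\tau,kr_u\}$. Call $u$ *disturbed* if the amounts charged to it total at least $kr_u$.

**Lemma 12** *The sum of $d_u$ over the disturbed regular trials is $O(N/\lambda^2)$.*

**Proof:** Fix $\tau$. It is charged to at most one trial of each type. The condition on length holds for $O(\lambda)$ values of $r_u$. For the other condition, the sum of $\min\{c_\tau,kr\}$ over powers of two $r\le c_\tau$ is $O(c_\tau\ln k)$. So the amounts arising from $\tau$ total $O(\lambda^2c_\tau)$.

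By Lemma 9, the sum of $kr_u$ over the disturbed trials is $O(\lambda^2N)$. The claim follows since $k=\lambda^4$ and $d_u<2r_u$. ∎

The following lemma is the heart of the analysis.

**Lemma 13** *Let $u<t$ be regular trials whose shadows meet. If $u$ is not disturbed and $d_t\ge d_u/N$, then*

$$e_t\le4\alpha(d_t+kd_u)\qquad\text{and}\qquad c_t\le4\alpha^2(d_t+kd_u).$$

**Proof:** Write $r=r_u$, and take $z\in S_u\cap S_t$. Every point presented before trial $t$ is at distance at least $d_t$ from $y_t$. Since $r\le Nd_t$, any such point within $d_t+5N^2r$ of $y_t$ lies in the window of $t$. This includes $y_u$ and $y_u^*$, because $|y_u-y_t|\le d_u+d_t$ and $s_u\le N^2r$.

Say that an edge *crosses* if its ends are in the window of $t$ and $\phi_t$ has opposite signs on them. A crossing edge subtends an angle at least $\pi-2\alpha$ at $y_t$. In particular, the distance from $y_t$ to either end is at most the length of the edge.

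By Lemma 11 for $u$, the angle $y_uzy_u^*$ is at least $\pi-5\alpha/\delta$. If $\phi_t$ had the same sign at $y_u$ and $y_u^*$, Lemma 11(b) for $t$ would bound this angle by $8\alpha/\delta$. As $\alpha/\delta=o(1)$, the edge $E_u$ crosses. Choose $w=\pm w_t$ so that $\phi(x)=\langle x-y_t,w\rangle$ is negative at $y_u$.

We follow a crossing edge $(v,v')$, with $\phi(v)<0$, from trial $u$ until trial $t$. It starts as $E_u$, and whenever it is split we pass to a crossing child. Let $X$ be the total cost of the trials charged to $u$ so far. Since $u$ is not disturbed, $X<kr$ throughout, and every trial that splits an edge of its family costs less than $kr$.

We claim that the edge we follow remains in the family of $u$ and satisfies

$$|v-v'|\le s_u+2r+X,\qquad-\phi(v)\le d_t+2d_u+X.\tag{6}$$

This is true initially. Suppose it is true when a trial $\tau<t$ inserts $y=y_\tau$ into $(v,v')$. The edge has length at most $2N^2r$, and each child has length at most $|v-v'|+c_\tau\le3N^2r$. So $y$ is in the window of $t$, and exactly one child crosses.

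We first check (6) for that child. If $\tau$ is not charged to $u$, then $|v-v'|<r$ and $c_\tau<r$. The child is shorter than $2r$, and (6) holds. If $\tau$ is charged, then $X$ grows by $c_\tau$, which preserves the first inequality. The second needs checking only when $y$ replaces $v$. Since $v-v'$ is within angle $\alpha$ of $-w$, inequality (2) gives $c_\tau\ge\phi(v)-\phi(y)$, as required.

Next, suppose that the crossing child is not in the family of $u$. Then it is $E_\tau$, and $\tau$ is regular and of the same type as $u$. The two cases are symmetric, so say that this child is $(v,y)$. Then

$$s_\tau=|y-v|\le|y-v'|=:R.$$

Both $y-v$ and $v'-v$ are within angle $\alpha$ of $w$. Also $|y-y_t|\le R$ and $|v'-y_t|\le2R$. The component of $v'-y$ orthogonal to $w$ is therefore at most $3\alpha R$, so $v'-y$ is within angle $4\alpha$ of $w$ or of $-w$. The second alternative would give

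$$|y-v|^2-|y-v'|^2=\langle v'-v,\ (y-v)+(y-v')\rangle>0,$$

which is false. Hence the angle $vyv'$ is at least $\pi-5\alpha$.

By (1) and the regularity of $\tau$, we have $\delta r<e_\tau\le5\alpha s_\tau$. Thus $s_\tau\ge10(k+2)r$, and

$$|v-v'|\ge2s_\tau-c_\tau\ge1.9s_\tau.$$

On the other hand, $s_u<1.1s_\tau$ because the types agree, so (6) gives $|v-v'|\le1.2s_\tau$. This contradiction proves the claim.

We conclude that $T_{t-1}$ has a crossing edge with an end $v$ satisfying

$$|v-y_t|\le\frac{d_t+(k+2)d_u}{\cos\alpha}\le2(d_t+kd_u).$$

Apply (1) to this edge, with $\chi\le2\alpha$. Its distance from $y_t$ bounds $e_t$, and its cost bounds $c_t$. ∎

We are ready for the upper bounds.

**Theorem 14** *Let $y_1,\dots,y_m\in\mathbf R^n$ lie on a connected union of finitely many segments of total length at most 1, where $m$ exceeds an absolute constant. For every order of the points and every way of breaking ties, INSERT satisfies*

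$$\sum_{t=2}^mc_t\le\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m},\qquad\sum_{t=2}^me_t\le\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}.$$

**Proof:** Let $U$ be the set of regular trials that are not disturbed. By Lemmas 10 and 12 and the inequalities $c_t\le2e_t\le2d_t$, the other trials contribute $O(N/\lambda^2)$ to each sum.

Suppose $u<t$ belong to $U$ and their shadows meet. Either $d_t<d_u/N$, or Lemma 13 gives $\delta d_t<e_t\le4\alpha(d_t+kd_u)$. In both cases,

$$d_t\le\frac{8\alpha k}{\delta}\,d_u=\frac{8\lambda^{10}}{\sqrt N}\,d_u.$$

All these distances lie in $(1/m,1]$. So each point of $\Gamma$ belongs to the shadows of at most

$$1+\frac{N}{\ln\bigl(\sqrt N/(8\lambda^{10})\bigr)}=\bigl(2+O(\gamma_m)\bigr)\frac N\lambda$$

trials of $U$. Integrating over $\Gamma$ and using Lemma 11 gives $\sum_{t\in U}d_t\le(2+O(\gamma_m))N/\lambda$. This proves the bound on the errors.

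For the costs, let $U'=\{t\in U:c_t>\delta d_t\}$. The trials of $U\setminus U'$ cost at most $2\delta N$ in total. If $u<t$ belong to $U'$ and their shadows meet, the second inequality of Lemma 13 gives in the same way

$$d_t\le\frac{8\alpha^2k}{\delta}\,d_u=\frac{8\lambda^{14}}{N}\,d_u.$$

Each point of $\Gamma$ is therefore in at most $(1+O(\gamma_m))N/\lambda$ of these shadows. Hence $\sum_{t\in U'}d_t\le(1+O(\gamma_m))N/\lambda$. Since $c_t\le2d_t$, the proof is complete. ∎

Points on a curve of length at most 1 lie on an inscribed polygon of length at most 1, to which Theorem 14 applies. Combining it with Theorem 5 and the inequality $e_t\ge c_t/2$, we obtain the results stated in the introduction.

**Corollary 15** *Uniformly over $n\ge2$, as $m\to\infty$,*

$$\mathrm{len}_n(m)=\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}$$

*and*

$$\bigl(1-O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}\le\mathrm{err}_n(m)\le\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}.$$

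## 5 More general insertion rules

The bound on the errors made little use of the choice of a cheapest edge. It also applies if each point is inserted into the nearest edge, or into an edge at the nearest vertex.

**Theorem 16** *Let the points be as in Theorem 14. Suppose a rule inserts each $y_t$ into some edge of $T_{t-1}$, at a cost $c_t\le2d_t$. Then*

$$\sum_{t=2}^me_t\le\bigl(2+O(\gamma_m)\bigr)\frac{\ln m}{\ln\ln m}.$$

*If the rule always has $c_t\le2e_t$, as the nearest-edge rule does, then its polygon has length at most $(4+O(\gamma_m))\ln m/\ln\ln m$.*

**Proof:** In Section 4, the bound on $\sum e_t$ depends on the insertion rule only through the inequality $c_t\le2d_t$, used in Lemma 9. In particular, the first inequality of Lemma 13 and the proof leading to it do not require the chosen edge to be cheapest. The second statement follows by summing $c_t\le2e_t$. ∎
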